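# Two Cycles or Three: The Control Graphs on Which Termination of Generalized Plans Is Decidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Termination of generalized plans with counters is undecidable, and a common response is to restrict or decompose the plan's control graph. This paper asks which control graphs make the problem decidable. We give a complete answer for finite-memory policies whose edges add constant integer vectors to the variables and are guarded by Boolean combinations of threshold tests. If every strongly connected component has at most two cycles, exact preconditions for termination are computable in Presburger arithmetic. This holds even for nondeterministic policies with arbitrary Presburger conditions. With threshold conditions and effects written in unary, termination on these graphs is coNP-complete. On every other control graph, held fixed, termination is $\Pi^0_2$-complete, already for deterministic policies over three variables. In particular, termination of memoryless policies is decidable with two actions and undecidable with three.

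## 1. Introduction

A generalized plan is meant to be run on instances that were never examined during its construction, so one needs to know that it always stops. For plans that update and test counters this cannot be decided in general, and research has turned to the shape of the plan. Exact methods exist for special loop structures (Srivastava, Immerman, & Zilberstein, 2012). For arbitrary finite-memory policies (FMPs), Srivastava (2023) gives a sound test that decomposes the control graph along a directed elimination forest, whose height measures the nesting of loops.

These works do not say how much a restriction on shape can achieve. This paper asks the following question. *Fix a control graph, and let the conditions and actions on its edges vary. For which graphs is termination decidable?* One might expect the answer to depend on nesting depth, or undecidability to require a graph large enough to hold a universal program. Both expectations turn out to be wrong.

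We work with the deterministic semantics of Srivastava (2023), in which actions add integer constants and conditions are Boolean combinations of threshold tests. Call a graph *narrow* if each strongly connected component (SCC) has at most two cycles. We prove that termination is decidable on a graph exactly when the graph is narrow.

- On narrow graphs, the states from which a policy terminates, or achieves its goal, form a computable Presburger set. Terminating policies take linearly many steps. Both statements allow nondeterminism and Presburger conditions. With threshold conditions and unary effects, termination is coNP-complete.
- On each graph that is not narrow, termination is $\Pi^0_2$-complete for deterministic policies over three variables. The reduction uses disjunctive conditions and constants of unbounded size.

The reason is geometric. Counting the traversals of two cycles turns an execution into a monotone path in the plane. Two such paths cannot cross without meeting, and this forces the lowest path between two points to consist of a few periodic pieces. With three cycles, executions are paths in space, where the wiring diagram of any program can be drawn without crossings.

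Sec. 2 reviews earlier work and Sec. 3 fixes the model. Sec. 4 introduces the two geometric constructions. Sec. 5 analyzes them and ends with the classification (Theorem 4). Sec. 6 concludes.

## 2. Related Work

### 2.1 Termination of Generalized Plans

Under qualitative semantics, the Sieve algorithm decides termination on every graph (Srivastava, Zilberstein, Immerman, & Geffner, 2011; Bonet & Geffner, 2020). Under deterministic semantics, Srivastava et al. (2012) compute preconditions for abacus programs made of simple loops, and of simple loops with shortcuts that satisfy a monotonicity requirement. The hierarchical test of Srivastava (2023) applies to all graphs but uses only the default non-negativity conditions.

With those conditions alone, an FMP is a vector addition system with states. Termination from all configurations is then decidable in polynomial time on every graph (Kosaraju & Sullivan, 1988; see Zuleger, 2020). Our question therefore arises only when the other edge conditions are taken into account.

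### 2.2 Counter Systems with Few Loops

Counter systems with at most one cycle per SCC are called flat. Their reachability relations are Presburger-definable (Comon & Jurski, 1998; Finkel & Leroux, 2002), and NP upper bounds are known for their verification (Demri, Dhar, & Sangnier, 2012). Showing that a system can be replaced by a flat one is an established route to decidability (Leroux & Sutre, 2005), and our positive result follows it.

The closest earlier work that we know is by Fribourg and Veloso Peixoto (1994). They use a geometric method to describe, in linear arithmetic, the fixpoints of Datalog programs with three recursive rules. Each rule increments its arguments and is guarded by one arithmetic atom. Fribourg and Olsén (1997) obtain related results by rewriting paths into canonical ones. We show that two rules can be handled with arbitrary Presburger guards, while three rules with Boolean threshold guards make termination undecidable.

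If updates may be affine maps rather than translations, two branches already give undecidability (Ben-Amram, Genaim, & Masud, 2012). Ben-Amram, Genaim, Ouaknine, and Worrell (2025) survey this area. We are not aware of an earlier classification by control graph.

### 2.3 Ideas Used in the Proofs

Comparing a minimal path with its own translates, as in Lemma 3, is a standard argument in Aubry–Mather theory (Bangert, 1988). Multiplying a number by moving it between two counters is due to Minsky (1967). Our hardness proof starts from Conway's (1987) Fractran, through a theorem of Endrullis, Grabmayer, and Hendriks (2009) that strengthens work of Kurtz and Simon (2007). Lemma 6 is a periodic version of the familiar fact that a graph can be drawn in space with straight edges in general position.

## 3. Problem Formulation

**Definition 1.** A *control graph* $G$ is a finite directed graph with an initial vertex $q_0$ from which every vertex is reachable. Loops and parallel edges are allowed. An *FMP on $G$* over $d$ variables gives each edge $e$ a condition $\psi_e$ and an effect $\delta_e\in\mathbb Z^d$. A *threshold condition* is a Boolean combination of atoms $x_i\le l$ and $x_i\ge l$. A *Presburger condition* is any first-order formula of linear integer arithmetic.

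Conditions are threshold conditions unless we say otherwise. Each condition–action pair of an FMP in the sense of Srivastava (2023) counts as one edge, and action preconditions are included in the conditions.

A *configuration* is a pair $(q,s)$ of a vertex and a state $s\in\mathbb N^d$. An edge $e$ from $q$ to $q'$ is *enabled* at $(q,s)$ if $s\models\psi_e$ and $s+\delta_e\in\mathbb N^d$. Taking it leads to $(q',s+\delta_e)$. An *execution* is a sequence of such steps. The policy is *deterministic* if at most one edge is enabled in each configuration.

### 3.1 Solution Properties

A policy *terminates for $s$* if it has no infinite execution from $(q_0,s)$. It *achieves a goal condition for $s$* if, in addition, every maximal execution from $(q_0,s)$ ends in a state satisfying the goal. It is *terminating*, or *goal achieving*, if the property holds for all $s\in\mathbb N^d$.

Branching is finite, so a policy terminates for $s$ exactly when its executions from $(q_0,s)$ have bounded length. Both problems therefore lie in $\Pi^0_2$.

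### 3.2 Narrow Graphs

A *cycle* is a simple directed cycle, regarded as a set of edges.

**Definition 2.** A control graph is *narrow* if each of its SCCs contains at most two cycles.

**Lemma 1.** *Let $C$ be an SCC with at least one edge. If $C$ has at most two cycles, some vertex lies on all of them. Otherwise $C$ has a strongly connected subgraph $H$ with $|E(H)|-|V(H)|+1=3$.*

*Proof.* Put $c=|E(C)|-|V(C)|+1$, so that $c-1=\sum_q(\mathrm{outdeg}(q)-1)$. If $c=1$, then $C$ is a cycle.

If $c=2$, one vertex $q^*$ has out-degree two and all others have out-degree one. A cycle avoiding $q^*$ would have no exit, so every cycle contains $q^*$ and is determined by its edge out of $q^*$. Hence there are exactly two cycles.

If $c\ge3$, take an ear decomposition of $C$. Each ear creates a new cycle, so there are at least three. The initial cycle and the first two ears form $H$. ∎

In the terminology of Srivastava (2023), a graph is narrow exactly when it has an elimination forest of isolated nodes, each with at most two cycle paths.

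**Example 1.** Take one vertex with two loops. Loop $a$ adds $(2,1)$ to $(x,y)$ when $x\le2$. Loop $b$ adds $(-3,-2)$ when $x\ge3$. Under default conditions $a$ could run forever, so no test that ignores the conditions can prove termination. With the conditions, $x$ eventually follows the orbit $0,2,4,1,3,0$. The word $aabab$ then repeats with net effect $(0,-1)$, and the policy terminates.

The example suggests the following normal form.

**Definition 3.** A word is *$k$-simple* if it equals $w_1^{n_1}\cdots w_j^{n_j}$ with $j\le k$ and $|w_i|\le k$ for all $i$. The exponents are unrestricted.

## 4. A Geometric View of Executions

### 4.1 Two Cycles: Paths in the Plane

A *grid path* is a function $\gamma$ from an interval of integers to $\mathbb Z$ with $\gamma(t+1)-\gamma(t)\in\{0,1\}$. Its *word* is the sequence of these increments. An *environment* assigns to each point $(t,h)\in\mathbb Z^2$ a set of allowed increments. A path is *valid* if each of its increments is allowed at the point where it is taken.

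**Definition 4.** Let $B,M\ge1$. An environment is *$(m,B,M)$-regular* if there are at most $m$ lines $\alpha t+\beta h=c$, with integers $|\alpha|,|\beta|\le B$ not both zero, such that the allowed increments at $(t,h)$ are a function of

- the residues of $t$ and $h$ modulo $M$, and
- the signs ($-$, $0$ or $+$) of the quantities $\alpha t+\beta h-c$.

No bound is placed on the offsets $c$.

Consider an SCC with two cycles $c_0,c_1$ through a vertex $q^*$, with effects $a_0,a_1$. Start at $(q^*,s)$. After $t$ traversals, $h$ of them along $c_1$, the state is
$$s+t\,a_0+h\,(a_1-a_0).$$
Allow increment $b$ at $(t,h)$ when the whole cycle $c_b$ can be executed from this state. Valid paths from $(0,0)$ then correspond to executions from $(q^*,s)$ that end at $q^*$. The endpoint of the path determines the final state and the length of the execution.

Executability of $c_b$ is a conjunction of shifted edge conditions and non-negativity constraints. After quantifier elimination, it is a Boolean combination of linear inequalities and congruences. Substituting the displayed state shows that the environment is $(m,B,M)$-regular, where $m,B,M$ are computable and **do not depend on $s$**. For threshold conditions and unary effects, $M=1$, and $m$ and $B$ are polynomial in the size of the policy.

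### 4.2 Three Cycles: Wires in Space

With three cycles we will store the control state of another program in a variable. This program has to make progress in a fixed direction, because cycle counts only grow.

**Definition 5.** An *expanding machine* is a deterministic policy over two variables $x,y$, with threshold conditions and no initial vertex, such that

- every effect $(u,v)$ satisfies $u+v\ge1$, and
- there are no loops, and no two edges join the same two vertices, in either direction.

We call its vertices *modes* and its edges *rules*. It is *mortal* if no configuration starts an infinite execution.

Suppose each mode $i$ is given a point $P_i\in(0,1)^3$, and each rule $\rho:i\to j$ is given a vector $w_\rho\in\mathbb Z^3$. The *wires* are the directed segments
$$\Sigma_{\rho,\lambda}=[\,P_i+\lambda,\;P_j+w_\rho+\lambda\,],\qquad\lambda\in\mathbb Z^3 .$$
The simulating policy will move along a scaled copy of these wires. One variable will record where it is in the periodic pattern, and two more will hold $x$ and $y$.

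## 5. Results

### 5.1 Lowest Paths Are Simple

**Lemma 2.** *The pointwise minimum and maximum of two valid paths on the same interval are valid.*

*Proof.* If $\gamma_1(t)<\gamma_2(t)$, then $\gamma_1(t+1)\le\gamma_2(t+1)$, so the minimum takes the step of $\gamma_1$. If $\gamma_1(t)=\gamma_2(t)$, it takes the step of a path with the smaller next value. The maximum is symmetric. ∎

Hence, whenever two points are joined by a valid path, they are joined by a *lowest* one, which is pointwise at most every other. By splicing, each subpath of a lowest path is lowest between its own endpoints.

For the rest of this subsection, fix a lowest path $\gamma$ in an $(m,B,M)$-regular environment. All times are integers in the domain of $\gamma$.

Let $J$ be an interval of times. A vector $\tau=(T,H)\in\mathbb Z^2$ with $T>0$ is a *symmetry along $J$* if, for all $t\in J$, the points $(t,\gamma(t))$ and $(t,\gamma(t))\pm\tau$ allow the same increments. Put
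$$I_\tau=\{t: t\in J,\ t+T\in J,\ \gamma(t+T)=\gamma(t)+H\}.$$

**Lemma 3.** *Let $L\ge1$. Suppose that every interval $[t,t+L]\subseteq J$ meets $I_\tau$ for some symmetry $\tau=(T,H)$ along $J$ with $T\le L$. Then the word of $\gamma$ on $J$ is $(6L^2+1)$-simple.*

*Proof.* Let $\tau$ be a symmetry and let $t_1<t_2$ belong to $I_\tau$. Translating $\gamma|_{[t_1,t_2]}$ by $\tau$ gives a valid path with the same endpoints as $\gamma|_{[t_1+T,t_2+T]}$. The latter is lowest, so $\gamma(t+T)\le\gamma(t)+H$ on $[t_1,t_2]$. Translating the second subpath by $-\tau$ gives the reverse inequality. Thus $I_\tau$ is an interval, and the word of $\gamma$ has period $T$ between times $\min I_\tau$ and $\max I_\tau+T$.

If $I_\tau\neq\emptyset$ then $0\le H\le T$, so at most $2L^2$ vectors $\tau$ are relevant. Scan $J$ from the left. While at least $L$ steps remain, advance by at most $L$ steps to a point of some $I_\tau$, and then advance to $\max I_\tau+1$. This consumes a word of length at most $L$, a power of a word of length $T$, and a word of length less than $T$. No $\tau$ is used twice, and fewer than $L$ steps remain at the end. ∎

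It remains to cut the domain into a few intervals to which Lemma 3 applies. Set
$$U=(B+1)M^2,\quad K=3U(m+1),\quad W=U+K,\quad L=(2W+1)MB,\quad \Delta=W+2BL .$$
Write each non-vertical line as $h=\ell(t)$. Its slope has absolute value and denominator at most $B$. The relative height $f_\ell(t)=\gamma(t)-\ell(t)$ changes by at most $B+1$ per step.

Call a time $t$ *critical* if it is within $L$ of a vertical line, or if $|\ell(t)-\ell'(t)|\le\Delta$ for two non-vertical lines of different slopes. Different slopes differ by at least $1/B^2$, so the number of critical times is at most
$$m(2L+1)+m^2(2\Delta B^2+1).$$
A *slab* is a maximal interval of non-critical times. A difference $\ell-\ell'$ changes by at most $2B\le\Delta$ per step, so lines of different slopes keep their order throughout a slab.

The next lemma says that a lowest path cannot rise far above a line and then come back.

**Lemma 4.** *Let $\ell$ be a non-vertical line and let $-W\le c\le W-K$. No slab contains times $t_1<t_2<t_3$ with $f_\ell(t_1)\le c$, $f_\ell(t_2)\ge c+K$ and $f_\ell(t_3)\le c$.*

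*Proof.* Suppose that such times exist, and let $\sigma$ be the slope of $\ell$. At most $m$ of the lines are parallel to $\ell$. Since $K=3U(m+1)$, some band
$$c'<h-\ell(t)<c'+3U,\qquad c\le c'\le c+K-3U,$$
contains none of them. Within the slab, the other lines do not meet this band, so all its points have the same sign vector. Let $\mathcal E_0$ be the environment obtained by using this sign vector everywhere. It is invariant under $M\mathbb Z^2$, and it agrees with the given environment on the band within the slab.

Between $t_1$ and $t_2$, the path crosses the band upward. So it has a subpath inside the band along which $f_\ell$ gains at least $3U-2(B+1)\ge U$. Project this subpath to $(\mathbb Z/M)^2$ and erase cycles. What remains has fewer than $M^2$ steps and gains less than $U$. Some erased cycle therefore has positive gain. Repeating it gives a bi-infinite periodic path $\gamma_+$, valid in $\mathcal E_0$, of average slope greater than $\sigma$. In the same way, the descent between $t_2$ and $t_3$ gives a path $\gamma_-$ of average slope less than $\sigma$. In particular, $0<\sigma<1$.

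Let $T_0$ be $M$ times the denominator of $\sigma$, so that $(T_0,\sigma T_0)\in M\mathbb Z^2$. Define
$$V=\max(\gamma_+,\gamma_-),\qquad Z(t)=\min_{n\in\mathbb Z}\big(V(t+nT_0)-n\sigma T_0\big).$$
We have $V(t)-\sigma t\to+\infty$ as $t\to\pm\infty$, so only finitely many $n$ matter on any bounded interval. By Lemma 2, $Z$ is valid in $\mathcal E_0$.

The function $Z(t)-\sigma t$ has period $T_0$ and changes by at most $1$ per step. Its values therefore lie in an interval of length at most $T_0\le U$. After adding a multiple of $M$, we may assume that $Z$ lies inside the band. It is then valid in the given environment on $[t_1,t_3]$.

Now $Z$ is above $\gamma$ at $t_1$ and $t_3$, and below $\gamma$ at $t_2$. So $\min(\gamma,Z)$ is a valid path with the same endpoints as $\gamma|_{[t_1,t_3]}$ and is lower at $t_2$. This is a contradiction. ∎

**Theorem 1.** *There is a polynomial $p$ such that the word of every lowest path in an $(m,B,M)$-regular environment is $p(m,B,M)$-simple.*

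*Proof.* There are polynomially many critical times and hence polynomially many slabs. It suffices to treat one slab.

*Cutting the slab.* Call $t$ *close* to a non-vertical line $\ell$ if $|f_\ell(t)|\le U$. If the slab has such times, let $I$ run from the first of them to the last. Lemma 4 with $c=U$ gives $f_\ell<W$ on $I$. Lemma 4 with $c=-W$ shows that no close time lies between two times with $f_\ell<-W$. Delete from $I$ the smallest interval containing all its times with $f_\ell<-W$. At most two intervals remain. They contain every close time, and $|f_\ell|\le W$ on them.

Doing this for all lines cuts the slab into at most $4m+1$ intervals $J$. Each is of one of the following two types, and we check the hypothesis of Lemma 3 for both.

*Type 1: $|f_\ell|\le W$ on $J$ for some $\ell$.* Let $\sigma$ be the slope of $\ell$, and let $T_0\le MB$ be $M$ times its denominator. In a window $[t,t+L]\subseteq J$, consider the times $t+kT_0$ for $0\le k\le2W+1$. The values of $f_\ell$ at these times differ by integers and lie in $[-W,W]$, so two of them coincide. The window thus meets $I_\tau$ for some $\tau=(T,\sigma T)\in M\mathbb Z^2$ with $0<T\le L$.

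Translation by $\pm\tau$ preserves residues, and signs with respect to lines parallel to $\ell$. Vertical lines are more than $L$ away. For any other line $\ell'$ we have $|f_{\ell'}|>\Delta-W=2BL$ on $J$, and the translation changes this height by at most $2BL$. So $\tau$ is a symmetry along $J$.

*Type 2: $|f_\ell|>U$ on $J$ for every non-vertical $\ell$.* Note that $M^2\le L$. Among the times $t,t+M,\dots,t+M^2$, two have values of $\gamma$ congruent modulo $M$. The window thus meets $I_\tau$ for some $\tau=(T,H)\in M\mathbb Z^2$ with $0<T\le M^2$ and $0\le H\le T$. Translation by $\pm\tau$ changes each relative height by at most $(B+1)M^2=U$, and it does not reach a vertical line. Again $\tau$ is a symmetry along $J$.

Lemma 3 now applies to every $J$. The steps that lie in none of these intervals are polynomially many, and each forms a factor of its own. ∎

### 5.2 Policies on Narrow Graphs

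**Proposition 1.** *Given an FMP with Presburger conditions on a narrow graph, one can compute a number $R$ with the following properties.*

1. *Every finite execution can be replaced by one with the same first configuration, last configuration and length, whose edge sequence is $R$-simple.*
2. *If a configuration starts an infinite execution, it starts one with edge sequence $w_1^{n_1}\cdots w_{j-1}^{n_{j-1}}w_j^{\omega}$, where $j\le R$ and all $|w_i|\le R$.*

*For threshold conditions and unary effects, $R$ is polynomial in the size of the policy.*

*Proof.* An execution passes through each SCC at most once. In an SCC with a cycle, let $q^*$ lie on all cycles (Lemma 1). The parts before the first visit and after the last visit to $q^*$ repeat no vertex. The same holds for the whole passage if it avoids $q^*$.

With one cycle, the part between those visits is a power of that cycle. With two cycles, it is a valid path in the environment of Sec. 4.1. Replace this path by the lowest one with the same endpoints and apply Theorem 1. This proves (1).

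For (2), use (1) to choose an $R$-simple execution of each finite length from the given configuration. Infinitely many of them use the same list of nonempty words. Let $j$ be the first index whose exponents are unbounded in this family. Pass to a subfamily in which the $j$th exponent tends to infinity and the earlier exponents are constant. Every prefix of the stated infinite sequence is then executable. ∎

**Theorem 2.** *Consider FMPs on narrow graphs, deterministic or not, with any number of variables.*

1. *With Presburger conditions and goals, one can compute Presburger formulas for the reachability relation, for the states for which the policy terminates, and for the states for which it achieves the goal.*
2. *With Presburger conditions, each terminating policy has a constant $c$ such that all its executions from $(q_0,s)$ have length at most $c(1+\|s\|_1)$.*
3. *With threshold conditions and goals, and effects written in unary, termination and goal achievement are in coNP. The graph may be part of the input, and thresholds may be written in binary. Both problems are coNP-hard on each fixed narrow graph that has a cycle.*

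*Proof.* (1) For a walk $w$ with effect $a$, let $\varphi_w(s)$ say that $w$ can be executed from $s$. If $w$ is closed, executability of $w^n$ is expressed by
$$\forall i\,\big(0\le i<n\rightarrow\varphi_w(s+ia)\big),$$
and executability of $w^\omega$ by dropping the upper bound on $i$. Only finitely many lists of words occur in Proposition 1. A disjunction over these lists defines reachability together with execution length, and another defines non-termination. The goal is achieved for $s$ when the policy terminates for $s$ and cannot reach a configuration that violates the goal and has no enabled edge.

(2) The pairs $(s,n)$ such that $(q_0,s)$ starts an execution of length $n$ form a Presburger set. It is therefore a finite union of linear sets (Ginsburg & Spanier, 1966). For a terminating policy, each $s$ occurs with finitely many $n$. So every nonzero period vector has a nonzero $s$-part, which gives the bound.

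(3) To certify non-termination, guess the words in Proposition 1(2). Each atom of $\varphi_w$ changes its truth value at most once along $s,s+a,s+2a,\dots$. Each power can therefore be split into polynomially many blocks on which all atoms are constant. Guess these truth values and check that they satisfy $\varphi_w$.

For a finite block, impose the guessed literals at its first and last iteration. For the infinite block, impose them at its first iteration and check that adding $a$ preserves each of them. The result is a polynomial-size system of linear inequalities in the initial state and the block lengths. Its solvability over $\mathbb N$ is in NP. An execution that stops outside the goal is certified in the same way using Proposition 1(1), with a further guess of the atoms at its last configuration.

For hardness, give every edge zero effect and the same Boolean formula over atoms $x_i\ge1$, and take the goal to be true. The policy is terminating exactly when the formula is unsatisfiable. ∎

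### 5.3 Policies on All Other Graphs

A *Fractran program* is a list of positive fractions $a_1/b_1,\dots,a_k/b_k$ in lowest terms. It maps a positive integer $z$ to $za_i/b_i$ for the first $i$ with $b_i\mid z$, and halts if there is no such $i$. Deciding whether a program halts from every positive integer is $\Pi^0_2$-complete (Endrullis et al., 2009, Theorem 2.2).

**Lemma 5.** *Mortality of expanding machines is $\Pi^0_2$-hard.*

*Proof.* Given a program, choose a prime $g>2\max_i b_i$. Multiplying every numerator by $g$ does not change which fractions are selected, so it preserves halting. Let $b=\prod_i b_i$. Use modes $A_r$ for $r\in\mathbb Z/b$ and $B_1,\dots,B_k$, with these rules.

| Rule | Condition | Effect |
|---|---|---|
| $A_r\to A_{r+1}$ | $x\ge1$ | $(-1,\,2)$ |
| $A_r\to B_i$, for the least $i$ with $b_i\mid r$, if any | $x=0$ | $(ga_i,\,-2b_i)$ |
| $B_i\to B_i$ | $y\ge1$ | $(ga_i,\,-2b_i)$ |
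| $B_i\to A_1$ | $y=0$ | $(-1,\,2)$ |

The rules are deterministic, and each increases $x+y$. From $(B_j,z,0)$ with $z\ge1$, the machine reaches $(A_{z\bmod b},0,2z)$. It then halts if the program does, and otherwise reaches $(B_i,\,zga_i/b_i,\,0)$ for the selected $i$. It halts at $(B_j,0,0)$.

Every execution halts or reaches some $(B_j,z,0)$, because the first kind of rule decreases $x$ and the third decreases $y$. So the machine is mortal exactly when the program always halts.

No two rules have the same source and target. Adding a step counter modulo $3$ to the mode removes loops and opposite pairs of rules, and preserves mortality. ∎

**Lemma 6.** *Given an expanding machine and vectors $w_\rho\in\mathbb Z^3$, one can compute distinct rational points $P_i\in(0,1)^3$ and a rational $\varepsilon>0$ such that any two wires without a common endpoint are at distance at least $\varepsilon$.*

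*Proof.* The wires have bounded length. Up to integer translation, only finitely many pairs can come within distance $1$ for any choice of the $P_i$. For each such pair without a common endpoint, we show that an intersection forces a nonzero polynomial in the coordinates of the $P_i$ to vanish.

If the wires are $\Sigma_{\rho,0}$ and $\Sigma_{\rho,\lambda}$ with $\rho:i\to j$ and $\lambda\ne0$, an intersection makes $P_j+w_\rho-P_i$ parallel to $\lambda$. This is a nontrivial condition because $i\ne j$.

If they belong to different rules, an intersection makes their four endpoints coplanar. The two rules share at most one mode. If they share none, the four endpoints vary independently. If they share one, two endpoints differ by a fixed nonzero integer vector and the other two vary independently. In both cases the coplanarity determinant is a nonzero polynomial.

Search for distinct rational points at which none of these finitely many polynomials vanishes. The finitely many distances are then positive, and $\varepsilon$ can be computed. ∎

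Now fix a control graph $G$ that is not narrow and an expanding machine. We construct a policy on $G$ that simulates the machine.

**Coordinates for walks.** Take $H$ from Lemma 1. Take a shortest path from $q_0$ to $V(H)$, and let $q^*$ be its last vertex. We identify a walk, where convenient, with its vector of edge counts.

The circulations of $H$ form a space of dimension three, spanned by its cycles. Every cycle can be spliced into a closed walk at $q^*$ that visits all vertices of $H$. So the closed walks at $q^*$ also span this space, and three of them, $C_1,C_2,C_3$, form a basis.

Map this basis to the unit vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$, extend linearly to $\mathbb Q^{E(H)}$, and clear denominators. This gives a linear map $\theta:\mathbb Z^{E(H)}\to\mathbb Z^3$ and an integer $D\ge1$ with $\theta(C_k)=D\mathbf e_k$. Since $\theta$ is injective on circulations, we have:

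> $(*)$ Two walks in $H$ with the same start, the same end and the same image under $\theta$ have the same edge counts. In particular, a closed walk with image $0$ is empty.

**Routes.** Choose an integer $\kappa$ larger than $|u|$ for every rule effect $(u,v)$. For a rule $\rho$ with effect $(u,v)$, put
$$w_\rho=D\,\big(\kappa(u+v)+u,\ \ \kappa(u+v)-u,\ \ 2\kappa(u+v)\big).$$
All three entries are positive integers, and the first two sum to the third. Take $P_i$ and $\varepsilon$ from Lemma 6.

For a large even $n$, let $\Lambda=\mathrm{diag}(n-1,n,n+1)$. Its diagonal entries are pairwise coprime. Let $\hat P_i$ be a point of $D\mathbb Z^3$ nearest to $\Lambda P_i$. For $\rho:i\to j$, the vector $P_j+w_\rho-P_i$ has positive entries. For large $n$ we therefore have
$$\hat P_j+\Lambda w_\rho-\hat P_i=D(k_1,k_2,k_3)$$
with positive integers $k_1,k_2,k_3$.

The *route* $\omega_\rho$ is a closed walk at $q^*$ made of $k_l$ copies of $C_l$ for $l=1,2,3$. Assign the $r$th copy of $C_l$ the number $r/k_l$, and arrange all copies in increasing order of these numbers, breaking ties arbitrarily. For each prefix $\alpha$ of $\omega_\rho$, the point $\theta(\alpha)$ is then within a constant, independent of $n$, of the segment from $0$ to $\theta(\omega_\rho)$. Hence we can compute an $n$ such that, for all rules $\rho:i\to j$ and all prefixes $\alpha$ of $\omega_\rho$,
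$$\mathrm{dist}\big(\Lambda^{-1}(\hat P_i+\theta(\alpha)),\ \Sigma_{\rho,0}\big)<\varepsilon/2. \tag{1}$$

**Effects.** Let $\Pi=\det\Lambda$ and $S=2D\kappa\Pi$. For $X\in\mathbb Z^3$, write $Y=\Lambda^{-1}X$ and define
$$F(X)=\Pi\cdot\big(\kappa(Y_1-Y_2),\ \ Y_3-\kappa(Y_1-Y_2),\ \ Y_1+Y_2-Y_3\big)\in\mathbb Z^3 .$$
This linear map has two properties:
$$F(\Lambda w_\rho)=(Su,Sv,0),\qquad\qquad F(X)_3=0\ \Longrightarrow\ X\in\Lambda\mathbb Z^3. \tag{2}$$
The first is a substitution. For the second, reduce $F(X)_3=0$ modulo each of $n-1$, $n$ and $n+1$. Give each edge $e$ of $H$ the effect $F(\theta(e))$.

**Encoding.** For a machine configuration $(i,x,y)$ and a *remainder* $r\in\{0,\dots,S-1\}^2$, put
$$\mathrm{enc}(i,x,y,r)=O+F(\hat P_i)+(Sx+r_1,\ Sy+r_2,\ 0).$$
Choose the constant vector $O$ so large that $O+F(\hat P_i+\theta(\alpha))\ge0$ for every rule $\rho:i\to j$ and every prefix $\alpha$ of $\omega_\rho$. By (2), the route $\omega_\rho$ changes $\mathrm{enc}(i,x,y,r)$ into $\mathrm{enc}(j,x+u,y+v,r)$. By the choice of $O$, all states along the way are non-negative.

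A *position* is a pair $(\rho,\alpha)$, where $\rho:i\to j$ is a rule and $\alpha$ is a prefix of $\omega_\rho$. Its *delay* is $|\omega_\rho|-|\alpha|$, and it is *open* if the delay is positive. A configuration $(q,s)$ *occupies* this position if $\alpha$ ends at $q$ and
$$s=\mathrm{enc}(i,x,y,r)+F(\theta(\alpha))$$
for some remainder $r$ and some $(x,y)$ at which $\rho$ is enabled. These values are then unique, and we call $(j,x+u,y+v,r)$ the *destination*.

The states $s$ that occupy a given position are defined by a threshold condition. Indeed, the third coordinate is constant, and $x\ge l$ holds exactly when $Sx+r_1\ge Sl$, and likewise for $y$.

A configuration can occupy several positions. The next lemma shows that this causes no confusion.

**Lemma 7.** *Suppose that $(q,s)$ occupies $(\rho,\alpha)$ and $(\rho',\alpha')$. Then one of the following holds.*

1. *The two positions have the same delay and the same destination.*
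2. *Up to exchanging the two, $\alpha=\omega_\rho$, the prefix $\alpha'$ is empty, and $\rho'$ starts at the mode where $\rho$ ends.*

*Proof.* Let $\rho:i\to j$ and $\rho':i'\to j'$. Write $\omega_\rho=\alpha\beta$ and $\omega_{\rho'}=\alpha'\beta'$. Put $X=\hat P_i+\theta(\alpha)$ and $X'=\hat P_{i'}+\theta(\alpha')$.

Comparing third coordinates gives $F(X-X')_3=0$. By (2), $X=X'+\Lambda\lambda$ for some $\lambda\in\mathbb Z^3$. By (1), the wires $\Sigma_{\rho,0}$ and $\Sigma_{\rho',\lambda}$ are less than $\varepsilon$ apart, so they have a common endpoint. An endpoint determines its mode and its integer offset, so there are three cases.

*They start at the same point.* Then $i=i'$ and $\lambda=0$, so $\theta(\alpha)=\theta(\alpha')$. By $(*)$, $|\alpha|=|\alpha'|$. Subtracting $F(\theta(\alpha))$ from $s$ shows that both positions use the same $x,y,r$. The machine is deterministic, so $\rho=\rho'$, and the first alternative holds.

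*They end at the same point.* Then $j=j'$ and $w_\rho=w_{\rho'}+\lambda$. Subtracting the identities
$$X+\theta(\beta)=\hat P_j+\Lambda w_\rho,\qquad X'+\theta(\beta')=\hat P_j+\Lambda w_{\rho'}$$
gives $\theta(\beta)=\theta(\beta')$. By $(*)$, the delays agree. Both destinations have mode $j$ and encoding $s+F(\theta(\beta))$, so they agree too.

*One ends where the other starts.* By symmetry, assume $j=i'$ and $w_\rho=\lambda$. Then
$$X+\theta(\beta)=\hat P_{i'}+\Lambda\lambda=X-\theta(\alpha').$$
So the closed walk $\beta\alpha'$ has image $0$. By $(*)$ it is empty, which is the second alternative. ∎

**Theorem 3.** *On every fixed control graph that is not narrow, termination is $\Pi^0_2$-hard for deterministic FMPs with threshold conditions over three variables.*

*Proof.* It remains to choose the conditions. The condition on an edge $e$ of $H$ says that the configuration occupies an open position $(\rho,\alpha)$ for which $e$ follows $\alpha$ in $\omega_\rho$. This is a finite disjunction of threshold conditions. To make the policy deterministic, order the edges of $H$ out of each vertex, and conjoin to each condition the negations of the earlier ones.

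Edges of the chosen path from $q_0$ to $q^*$ get the condition true and zero effect. All remaining edges get an unsatisfiable condition and zero effect.

At a vertex of $H$, some edge is enabled exactly when the configuration occupies an open position. By Lemma 7, all open positions that it occupies share one delay $k$ and one destination. The next configuration therefore occupies a position with delay $k-1$ and that same destination. After $k$ steps, the policy is at $q^*$, its state encodes the destination, and it occupies a position of delay zero.

If the execution continues from there, it also occupies an open position $(\rho',\alpha')$. By Lemma 7, $\alpha'$ is empty and $\rho'$ starts at the mode of the destination. Comparing encodings shows that $\rho'$ is enabled in that machine configuration, and that the new destination is its successor. So every infinite execution of the policy yields an infinite execution of the machine.

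Conversely, suppose that the machine runs forever from $(i,x,y)$. Start the policy in the state $\mathrm{enc}(i,x,y,0)$. At $q^*$ it occupies the open position given by the enabled rule and the empty prefix. It therefore reaches the encoding of the next machine configuration, and so on forever.

The policy is thus terminating exactly when the machine is mortal. The construction is effective, so Lemma 5 completes the proof. ∎

### 5.4 The Classification

**Theorem 4.** *Fix a control graph $G$, and consider FMPs on $G$ with threshold conditions and goals. If $G$ is narrow, termination and goal achievement are decidable. Otherwise both are $\Pi^0_2$-complete, even for deterministic policies over three variables.*

*Proof.* The first claim follows from Theorem 2(1) and the decidability of Presburger arithmetic. The second follows from Theorem 3 and Sec. 3.1, using the goal true. ∎

**Corollary 1.** *For FMPs with one control state and threshold conditions, termination is decidable with two distinct actions and $\Pi^0_2$-complete with three.*

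*Proof.* Merge loops that have the same effect by taking the disjunction of their conditions. Then apply Theorem 4. ∎

Running times divide at the same place. They are linear on narrow graphs by Theorem 2(2), and elsewhere they have no common computable bound.

**Corollary 2.** *Let $G$ be a control graph that is not narrow and let $f$ be computable. Some terminating deterministic FMP on $G$, with threshold conditions and three variables, has a worst-case execution length from states with entries at most $N$ that is not $O(f(N))$.*

*Proof.* Otherwise such a policy would be terminating exactly when there is a $c$ such that, for all $N$, no execution from these states is longer than $c(f(N)+1)$. That is a $\Sigma^0_2$ statement, which contradicts Theorem 3. ∎

## 6. Conclusions

For FMPs with constant effects and Boolean threshold conditions, the control graphs with decidable termination are exactly those with at most two cycles per SCC. Every graph whose elimination forest needs more than one level is on the undecidable side, and so is a single vertex with three loops. A test that is complete for more policies must therefore restrict the labels as well as the graph. On narrow graphs, Theorem 2 gives an exact test that uses all edge conditions and could complement hierarchical analysis.

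Three questions remain. Our reduction uses three variables, and we do not know the classification for two. It also uses disjunctions and large effects, so the boundary may move if conditions must be conjunctive or effects must lie in $\{-1,0,1\}$. Finally, we have shown termination on narrow graphs to be decidable when effects are written in binary, but have not determined its exact complexity.

## References

Bangert, V. (1988). Mather sets for twist maps and geodesics on tori. *Dynamics Reported*, 1.

Ben-Amram, A. M., Genaim, S., & Masud, A. N. (2012). On the termination of integer loops. *ACM TOPLAS*, 34(4).

Ben-Amram, A. M., Genaim, S., Ouaknine, J., & Worrell, J. (2025). Termination analysis of linear-constraint programs. arXiv:2509.06752.

Bonet, B., & Geffner, H. (2020). Qualitative numeric planning: Reductions and complexity. *JAIR*, 69.

Comon, H., & Jurski, Y. (1998). Multiple counters automata, safety analysis and Presburger arithmetic. In *Proc. CAV*.

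Conway, J. H. (1987). FRACTRAN: A simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*. Springer.

Demri, S., Dhar, A. K., & Sangnier, A. (2012). Taming past LTL and flat counter systems. In *Proc. IJCAR*. arXiv:1205.6584.

Endrullis, J., Grabmayer, C., & Hendriks, D. (2009). Complexity of Fractran and productivity. In *Proc. CADE*. arXiv:0903.4366.

Finkel, A., & Leroux, J. (2002). How to compose Presburger-accelerations: Applications to broadcast protocols. In *Proc. FSTTCS*.

Fribourg, L., & Olsén, H. (1997). A decompositional approach for computing least fixed-points of Datalog programs with Z-counters. *Constraints*, 2.

Fribourg, L., & Veloso Peixoto, M. (1994). Bottom-up evaluation of Datalog programs with arithmetic constraints: The case of 3 recursive rules. Report LIENS-94-9, École Normale Supérieure.

Ginsburg, S., & Spanier, E. H. (1966). Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics*, 16(2).

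Kosaraju, S. R., & Sullivan, G. F. (1988). Detecting cycles in dynamic graphs in polynomial time. In *Proc. STOC*.

Kurtz, S. A., & Simon, J. (2007). The undecidability of the generalized Collatz problem. In *Proc. TAMC*.

Leroux, J., & Sutre, G. (2005). Flat counter automata almost everywhere! In *Proc. ATVA*.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Srivastava, S. (2023). Hierarchical decompositions and termination analysis for generalized planning. *JAIR*. arXiv:2212.02823.

Srivastava, S., Immerman, N., & Zilberstein, S. (2012). Applicability conditions for plans with loops: Computability results and algorithms. *Artificial Intelligence*, 191–192.

Srivastava, S., Zilberstein, S., Immerman, N., & Geffner, H. (2011). Qualitative numeric planning. In *Proc. AAAI*.

Zuleger, F. (2020). The polynomial complexity of vector addition systems with states. In *Proc. FoSSaCS*. arXiv:1907.01076.
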